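# Lower bounds for partial synchrony and collective chaos in the firing rate equations of spiking neurons with delayed inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the delay and on the activity that quadratic integrate-and-fire neurons need in order to display complex collective dynamics. We work with the exact firing rate equations of an infinite population with all-to-all inhibitory pulse coupling, a fixed delay, and Lorentzian voltage distributions. For identical self-oscillating neurons and a delay of at most half the intrinsic period, every solution tends to incoherence or to full synchrony, whatever the strength of the inhibition. Full synchrony is reached from an open and dense set of initial conditions. The half period is optimal, since periodic partially synchronous solutions exist just beyond it. For Lorentzian heterogeneity of any width, including zero, we show that a bounded recurrent state is stationary or periodic if the population never emits more than half a spike per neuron within one delay. This excludes collective quasiperiodicity and chaos in such sparse regimes. For identical neurons all these sparse active states are unstable, and for this statement the constant one half is again optimal.

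## I. INTRODUCTION

Delayed inhibition is one of the basic mechanisms of neuronal synchronization. Global results are available for pulse-coupled oscillators with instantaneous excitation [1] and for pairs of oscillators with delay [2]. For large populations with delay, most of what is known comes from stability analysis of particular states, from asymptotic limits, and from simulations [3–6].

Populations of quadratic integrate-and-fire (QIF) neurons are a good setting in which to go further, because they obey exact firing rate equations (FRE) [7,8]. Pazó and Montbrió [9] added a delay to these equations. They found that identical inhibitory neurons can settle between incoherence and full synchrony, in quasiperiodic partial synchronization (QPS) or in collective chaos. Devalle, Montbrió and Pazó [10] extended the phase diagram, discovered a modulated form of QPS (M-QPS) with a quasiperiodic mean field, and followed these states into heterogeneous populations. Distributed delays were studied in [11].

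The analytical boundaries in [9,10] mark where incoherence and full synchrony lose *local* stability. They do not confine the partially synchronous states. Indeed, Ref. [10] reports QPS over large regions in which full synchrony is stable. It also points out a resemblance between these states and sparse synchronization, in which few neurons take part in each cycle [4]. How short can the delay be, and how sparse the firing, before partial synchrony and collective chaos become impossible?

In this paper we give bounds that hold for inhibition of any strength and oscillations of any amplitude. They go beyond [9,10] in three ways:

- For identical oscillating neurons we determine the fate of every solution of the FRE when the delay is at most half the intrinsic period. No partially synchronous state exists there, stable or not, and this range of delays cannot be enlarged (Theorem 1).
- For any Lorentzian heterogeneity, a quasiperiodic or chaotic mean field requires more than half a spike per neuron in some time window of one delay (Theorem 2).
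- For identical neurons, the same amount of activity is needed for a stationary or periodic active state to be stable, and this bound is sharp (Theorem 3).

The proofs borrow several ideas. The distinction between slow and rapid oscillations, and the counting of sign changes, come from the theory of monotone delayed feedback [12,13]. The Poincaré–Bendixson theorem of Mallet-Paret and Sell [13] does not apply directly, because rate and voltage act on each other instantaneously with opposite signs. Our comparison of a solution with its time reflections is in the spirit of the method of moving planes [14]. The use of a growing Wronskian to prove instability follows Domoshnitsky [15].

Sections II and III introduce the model and the FRE. Section IV treats identical neurons with short delay, and Sec. V treats sparse activity with and without heterogeneity. Section VI discusses the results and their limits.

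## II. MODEL DESCRIPTION

We consider the model of [9,10], in which the membrane potentials obey

$$\tau\dot V_j=V_j^2+\eta_j+J\tau\,r(t-D).$$

A neuron fires when $V_j$ reaches $+\infty$, and is then reset to $-\infty$. Here $r$ is the mean firing rate of the infinite population. The currents $\eta_j$ have a Lorentzian distribution with center $\bar\eta$ and half-width $\Delta\ge0$. The coupling is inhibitory, $J<0$, throughout.

As in [10], we rescale so that $\tau=D=1$. For $\bar\eta>0$ we write $\omega=\sqrt{\bar\eta}$. An uncoupled neuron with current $\bar\eta$ has period $\pi/\omega$, so the delay is at most half this period when $\omega\le\pi/2$.

## III. LOW-DIMENSIONAL DESCRIPTION

When the voltage distribution is Lorentzian for each value of the current, the rate $r$ and the mean potential $v$ satisfy [8,9]

$$\dot r=\Delta/\pi+2rv,\qquad \dot v=v^2+\bar\eta-\pi^2r^2+Jr(t-1).\tag{1}$$

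All our results concern Eqs. (1). Setting

$$a=\pi r,\qquad z=v+ia,\qquad g=-J/\pi>0,\qquad W(t)=g\,a(t-1),$$

they become

$$\dot z=z^2+\bar\eta+i\Delta-W.\tag{2}$$

An initial condition consists of a positive continuous function $a$ on $[-1,0]$ and a number $v(0)$, and we use the uniform norm. Solutions exist for all $t\ge0$ and keep $a>0$. Indeed, $z=-\dot\psi/\psi$, where $\ddot\psi+(\bar\eta+i\Delta-W)\psi=0$. The quantity $a|\psi|^2=-\operatorname{Im}(\dot\psi\bar\psi)$ has derivative $\Delta|\psi|^2\ge0$, so $\psi$ never vanishes.

By a *state* we mean a solution that is defined and bounded on all of $\mathbb R$ and has $a>0$. A state is *recurrent* if $z(\cdot+t_j)\to z$ locally uniformly for some $t_j\to\infty$. Periodic and quasiperiodic states are recurrent. We use Nussbaum's theorem [16] that a bounded solution on $\mathbb R$ of an autonomous polynomial equation with constant delay is real analytic.

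The eigenvalues of a fixed point $z_*=v_*+ia_*$ solve

$$(\lambda-2v_*)^2+4a_*^2+2ga_*e^{-\lambda}=0.\tag{3}$$

Below, $c$ and $C$ are positive constants that may depend on the parameters and on the solution considered.

## IV. POPULATIONS OF IDENTICAL NEURONS

For $\Delta=0$ and $\bar\eta>0$, the only fixed point with $a>0$ is the incoherent state, given by $v_*=0$ and $a_*^2+ga_*=\bar\eta$. The Kuramoto order parameter of the phases $2\arctan(V_j/\omega)$ is $Z=(\omega+iz)/(\omega-iz)$, and full synchrony corresponds to $|Z|=1$.

**Theorem 1.** *Let $\Delta=0$, $J<0$ and $0<\bar\eta\le\pi^2/4$. Then every solution of Eqs. (1) with $r>0$ either converges to the incoherent state or satisfies $|Z|\to1$ exponentially fast. The second alternative holds on an open and dense set of initial conditions. In particular, there is no nonconstant recurrent state.*

*In contrast, for $\Delta=0$ and each $\bar\eta\in(\pi^2/4,\,11\pi^2/8)$, there is a $J<0$ for which a nonconstant periodic state exists.*

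We assume $\Delta=0$ and $0<\omega\le\pi/2$ in Secs. IV A–IV E. The last assertion is proved in Sec. IV F.

### A. Degree of synchrony and spike count

Define $f=1/a$ and $H=(v^2+a^2+\bar\eta)/a$. Direct calculation gives

$$1-|Z|^2=\frac{4\omega}{H+2\omega},\qquad \dot f=-2vf,\qquad \dot H=W\dot f.\tag{4}$$

Thus full synchronization means $H\to\infty$.

With $\dot\phi=a$, the function $\psi=a^{-1/2}e^{-i\phi}$ satisfies

$$\ddot\psi+\bar\eta\psi=W\psi,\qquad H=|\dot\psi|^2+\bar\eta|\psi|^2.\tag{5}$$

The real functions $a^{-1/2}\sin(\phi-\phi_0)$ solve the same equation. Since $W>0$, Sturm's comparison theorem places their zeros more than $\pi/\omega$ apart. Hence

$$\int_t^{t+\pi/\omega}a<\pi\qquad(t\ge0).\tag{6}$$

In words, no neuron fires twice within one intrinsic period.

In Secs. IV B and IV C we show that **a solution with bounded $H$ converges to incoherence**. For such a solution $a$ is bounded away from zero, and $z,\dot z,\ddot z$ are bounded for $t\ge1$. Any sequence of translates $z(\cdot+t_j)$ with $t_j\to\infty$ therefore has a subsequence converging locally uniformly to a state, which we call a *limit state*.

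It suffices to show that $a$ converges. In that case $\dot a\to0$, because $\ddot a$ is bounded, and so $v\to0$. Then $\dot v$ has a limit, which must be zero.

### B. Rapid oscillations

An *episode* is a maximal open interval on which $v\ne0$, that is, one rise or one fall of the firing rate. The following lemma shows that a short episode needs a change in the inhibition larger than the change it produces in the rate.

**Lemma 1.** *Let $I$ be an episode of length $\ell\le\pi/(2\omega)$, with $v=0$ at both ends, and let $\rho=\sup_I a/\inf_I a$. Then:*

*(a) $v(t)v(t-1)>0$ for some $t\in I$, provided the FRE also hold on $I-1$;*

*(b) $\sup_I W/\inf_I W\ge1+\frac\pi2(\rho-1)$.*

*Proof.* On $I$ the function $f$ is strictly monotone, with range $(f_0,f_1)$ and $f_1/f_0=\rho$. Regard $H$ and $W$ as functions of $f$, so that $dH/df=W$. Let $W_L$ and $W_R$ be the averages of $W$ over $[f_0,f]$ and $[f,f_1]$.

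The function $\dot f^2/4=fH-1-\bar\eta f^2$ vanishes at $f_0$ and $f_1$. It therefore equals $(f-f_0)(f-f_1)$ times its second divided difference at $f_0,f,f_1$. The first divided differences of $fH$ are $H+f_0W_L$ and $H+f_1W_R$, so

$$\frac{\dot f^2}{4}=(f-f_0)(f_1-f)\left[\bar\eta+\frac{f_0W_L-f_1W_R}{f_1-f_0}\right].$$

Substitute $f=f_0+(f_1-f_0)\sin^2(\theta/2)$ with $0<\theta<\pi$. The bracket then equals $\dot\theta^2/4$. Since $\ell=\int_0^\pi d\theta/|\dot\theta|$, Jensen's inequality gives

$$\frac1\pi\int_0^\pi\dot\theta^2\,d\theta\ge\frac{\pi^2}{\ell^2}\ge4\bar\eta .$$

Hence $\int W_L\,d\theta\ge\rho\int W_R\,d\theta$.

Exchanging the order of integration, and using $\int_\theta^\pi\sin^{-2}(\theta'/2)\,d\theta'=2\cot(\theta/2)$, we find $\int W_L\,d\theta=\int W(1+\cos\theta)\,d\theta$. By symmetry $\int W_R\,d\theta=\int W(1-\cos\theta)\,d\theta$. Therefore

$$2\int_0^\pi W\cos\theta\,d\theta\ \ge\ (\rho-1)\int_0^\pi W(1-\cos\theta)\,d\theta\ >0.\tag{7}$$

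If (a) failed, $W$ would be nondecreasing in $\theta$, and the left side could not be positive. For (b), note that the left side is at most $2(\sup W-\inf W)$, and the middle term is at least $\pi(\rho-1)\inf W$. ∎

If some episode is unbounded, $a$ is eventually monotone and converges. So assume that all episodes are bounded.

Suppose first that all episodes beginning after $t=2$ have length at most $1$. Lemma 1 applies to them, since $\pi/(2\omega)\ge1$. Their ratios $\rho$ are bounded, so $\log[1+\frac\pi2(\rho-1)]\ge(1+c)\log\rho$. Sum this over the episodes between two zeros $s<s'$ of $v$, with $s>2$. Writing Var for total variation, we get

$$(1+c)\operatorname{Var}_{[s,s']}\log a\ \le\ \operatorname{Var}_{[s,s']}\log W\ \le\ \operatorname{Var}_{[s,s']}\log a+C.$$

The second inequality holds because $W$ is a delayed multiple of $a$. Thus $\log a$ has finite total variation, and $a$ converges.

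Suppose instead that an episode $(s_0,s_1)$ with $s_0>2$ is longer than $1$. At $s_1$ we have $\ddot v=-2g\,a(s_1-1)v(s_1-1)$. If $\dot v(s_1)$ were zero, $v$ would have the wrong sign just before $s_1$. So $v$ changes sign at $s_1$, and Lemma 1(a) forces the next episode to be longer than $1$ as well.

By induction we obtain consecutive episodes $(s_k,s_{k+1})$, all longer than $1$, on which $v$ has alternating signs $\epsilon_k$. This is the only case left.

### C. Slow oscillations

Assume that such a solution does not converge. We show that $H$ cannot remain bounded. Set

$$b_k=\min_{[s_k+1/2,\;s_k+1]}|v|.$$

We first claim that $b_k\not\to0$. Suppose otherwise, and take a limit state of $z(s_k+\cdot)$ along indices with the same sign $\epsilon_k=\epsilon$. It has $\epsilon v\le0$ on $[-1,0]$ and $\epsilon v\ge0$ on $[0,1]$. It also has $v(0)=v(t_*)=0$ for some $t_*\in[1/2,1]$. By Lemma 1(a) there is no episode inside $(0,t_*)$, so $v$ vanishes there. By analyticity the limit state is the fixed point. Hence $a(s_k)\to a_*$, and $a$ converges because it is monotone between the $s_k$. This contradiction proves the claim.

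#### 1. Reflections in time

For $0<h\le1/2$ define

$$w(\mu,h)=a(\mu+h)-a(\mu-h).$$

For $\mu\in[s_k+h,s_{k+1}-h]$, the function $w$ has sign $\epsilon_k$. For $|\mu-s_k|\le h$ and $k\geq 1$, its derivative $\partial_\mu w$ has sign $\epsilon_k$. So $w(\cdot,h)$ has exactly one zero $\mu_k(h)$ in $(s_k-h,s_k+h)$, and

$$\epsilon_k\,w(\mu,h)>0\quad\text{for}\quad\mu_k(h)<\mu<\mu_{k+1}(h).\tag{8}$$

The point $\mu_k(h)$ is the midpoint of the horizontal chord of length $2h$ across the $k$th extremum of the rate. With $t_\pm=\mu_k(h)\pm h$, implicit differentiation gives

$$\mu_k'(h)=\frac{|v(t_-)|-|v(t_+)|}{|v(t_-)|+|v(t_+)|}\in(-1,1).\tag{9}$$

Put $\mu_k(0)=s_k$ and, for $k\ge2$, $L_k=\mu_k-\mu_{k-1}$. Each $L_k$ has Lipschitz constant $2$, and $L_k(0)>1$.

**Lemma 2.** *Suppose $L_k\ge1$ on $[0,h]$. Then*

*(a) $H(\mu_k(h)+h)\ge H(\mu_k(h)-h)$;*

*(b) $L_{k+1}(h)\ge1+c\,b_k$, with $c>0$ independent of $k$ and $h$.*

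*Proof.* Let $0<x\le h$ and $t_\pm=\mu_k(x)\pm x$. Since $f(t_+)=f(t_-)$, Eq. (4) gives

$$\frac{d}{dx}\big[H(t_+)-H(t_-)\big]=g\,w(\mu_k(x)-1,x)\,\frac{d}{dx}f(t_+).$$

The last factor has sign $-\epsilon_k$. By hypothesis $\mu_{k-1}(x)\le\mu_k(x)-1$, so Eq. (8) gives $\epsilon_kw(\mu_k(x)-1,x)\le0$. The derivative is thus nonnegative, which proves (a). It also gives $|v(t_+)|\ge|v(t_-)|$. By Eq. (9), $\mu_k$ is nonincreasing on $[0,h]$.

Now put $\mu=\mu_k(h)$ and $\nu=\mu+1\in(s_k+1/2,s_k+1]$. For $0<x\le h$ we have

$$\mu_{k-1}(x)<s_{k-1}+\tfrac12<\mu\le\mu_k(x),$$

and therefore $\epsilon_kw(\mu,x)\le0$.

Compare the solution with its reflection about $\nu$ by setting $d(x)=z(\nu+x)+\bar z(\nu-x)$. Then $d(0)=2v(\nu)$ and $\operatorname{Im}d=w(\nu,x)$. By Eq. (2),

$$d'=\big[z(\nu+x)-\bar z(\nu-x)\big]\,d-g\,w(\mu,x).$$

Let $\Gamma(x)$ be the integral of the bracket from $x$ to $h$. Variation of constants yields

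$$w(\nu,h)=2v(\nu)\operatorname{Im}e^{\Gamma(0)}-g\int_0^h w(\mu,x)\operatorname{Im}e^{\Gamma(x)}\,dx.\tag{10}$$

We have $0\le\operatorname{Im}\Gamma(x)\le\operatorname{Im}\Gamma(0)=\int_{\nu-h}^{\nu+h}a$. Since $2h\le1$ and $\pi/\omega\ge2$, Eq. (6) places the last integral between $2h\inf a$ and $\pi-\inf a$. So $\operatorname{Im}e^{\Gamma(x)}\ge0$ and $\operatorname{Im}e^{\Gamma(0)}\ge ch$. Equation (10) now gives

$$\epsilon_kw(\nu,h)\ge c\,h\,b_k.$$

As $\mu_k(h)<\nu<s_{k+1}$, Eq. (8) implies $\nu<\mu_{k+1}(h)$. Finally $|\partial_\mu w|\le2h\sup|\ddot a|$, so the zero $\mu_{k+1}(h)$ lies at a distance at least $c\,b_k$ from $\nu$. This is (b). ∎

Let $h_k$ be the largest $h\le1/2$ such that $L_k\ge1$ on $[0,h]$. Lemma 2(b) and the Lipschitz bound give

$$h_{k+1}\ge\min(1/2,\ h_k+c\,b_k/2).$$

Since $b_k\not\to0$, we have $h_k=1/2$ for all large $k$.

#### 2. Growth of the oscillation

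Consider $E=H+g\log a$, which would be conserved without delay. It satisfies

$$\dot E=2g\,v(t)\,\frac{a(t)-a(t-1)}{a(t)}.\tag{11}$$

Write $m_k=\mu_k(1/2)$. For large $k$, the time axis is divided into the intervals $[m_k-\frac12,m_k+\frac12]$ and the gaps $G_k=[m_k+\frac12,m_{k+1}-\frac12]$ between them.

At the two ends of each interval $a$ takes the same value, so the net change of $E$ is nonnegative by Lemma 2(a). On $G_k$, both $v$ and $a(t)-a(t-1)=w(t-\frac12,\frac12)$ have sign $\epsilon_k$ or vanish, so $\dot E\ge0$. Since $E$ is bounded, $\int_{G_k}\dot E\to0$.

Choose a subsequence along which $b_k\ge b>0$. The corresponding gaps begin in $[s_k,s_k+1]$ and have length at least $cb$. A limit state of $z(s_k+\cdot)$ therefore satisfies $v(t)[a(t)-a(t-1)]=0$ on an interval. By analyticity, either $v\equiv0$ or $a$ has period $1$. Both are impossible, because $a$ is monotone on $[0,1]$ and $|v|\ge b$ on $[1/2,1]$.

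This contradiction completes the proof that solutions with bounded $H$ converge to incoherence.

### D. The fully synchronized state

We turn to solutions with unbounded $H$. For any solution $y$ of the linear equation in (5), the energy $e=|\dot y|^2+\bar\eta|y|^2$ obeys $|\dot e|\le We/\omega$. By Eq. (6), for $t\ge1$ it changes by a bounded factor over intervals of bounded length. The bound depends only on the parameters and on that length. In particular, $H(t)$ is comparable to $M(t)=\int_t^{t+1}H$.

Define

$$T=2+\frac\pi\omega,\qquad\Lambda=\Big(\cos\omega+\frac{|J|}{\omega}\sin\omega\Big)^2+\sin^2\omega .$$

Since $\omega\le\pi/2$, we have $\Lambda>1$. This is the linear stability of full synchrony found in [9]. We need a nonlinear version.

**Lemma 3.** *There is an $M_0$, depending only on the parameters, such that for every solution and every $t\ge6$, the inequality $M(t)\ge M_0$ implies $M(t+T)\ge\sqrt\Lambda\,M(t)$.*

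*Proof.* Otherwise there are solutions and times $t_j\ge6$ with $M_j(t_j)\to\infty$ that violate the conclusion. Translate $t_j$ to $0$, and put $y_j=\psi_j/\sqrt{H_j(0)}$ on $I=(-5,T+2)$. The energy of $y_j$ is bounded above and below on $I$, uniformly in $j$. The Wronskian of its real and imaginary parts has modulus $1/H_j(0)\to0$. After multiplying $y_j$ by a constant phase, we may therefore assume that its imaginary part tends to zero in $C^1$.

By Eq. (6), the measures $a_j\,dt$ have bounded mass on $[-6,T+2]$, so the $\dot y_j$ have bounded variation. Along a subsequence, $a_j\,dt$ converges weakly to a measure $\mathfrak m$, $y_j$ converges uniformly to a real function $y$, and $\dot y_j\to\dot y$ almost everywhere. The limit solves $\ddot y+\bar\eta y=g\,y\,\mathfrak m(\cdot-1)$, and its energy is bounded below.

At a zero of $y$ the right side has no atom, so $\dot y$ is continuous and nonzero there. The zeros of $y$ are thus sign changes. They are limits of zeros of $\operatorname{Re}y_j$, and so are at least $\pi/\omega\ge2$ apart.

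Since $a_j=1/(H_j(0)|y_j|^2)$, the measure $\mathfrak m$ on $I$ is carried by these zeros. Across each of them the phase $\phi_j$ advances by an odd multiple of $\pi$, up to $o(1)$. By Eq. (6) that multiple is $\pi$. Hence, on $(-4,T+2)$,

$$\ddot y+\bar\eta y=|J|\,y\sum_{s:\,y(s)=0}\delta(t-s-1).$$

No pulse arrives between a zero $s$ and the time $s+1$, so $y$ is proportional to $\sin\omega(t-s)$ there. Each pulse in $[0,T+1]$ therefore multiplies the energy by exactly $\Lambda$. Between pulses the energy is constant.

Every interval $(t,t+T)$ with $0\le t\le1$ contains a pulse. Otherwise $y$ would oscillate freely and vanish in $(t,t+T-1)$, which produces a pulse. By dominated convergence, $\lim M_j(T)/M_j(0)\ge\Lambda$, a contradiction. ∎

If $H$ is unbounded, then $M(t)>M_0$ at some $t\ge6$, and iterating Lemma 3 shows that $H$ grows exponentially. This proves the dichotomy in Theorem 1. The condition $M(t)>M_0$ persists under small changes of the initial condition, so the basin of full synchrony is open.

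### E. The incoherent state

To count the unstable eigenvalues, replace $e^{-\lambda}$ by $e^{-\lambda\sigma}$ in Eq. (3), with $0<\sigma\le1$ and $v_*=0$. A root $\lambda=i\Omega$ would need $\Omega\ne0$ and $\sin\Omega\sigma=0$. Then

$$\Omega^2\ge\pi^2\ge4\bar\eta>4a_*^2+2ga_*,$$

which is incompatible with the equation. At $\sigma=0$ there are two imaginary roots, and they move to the right with $d\lambda/d\sigma=ga_*>0$. So at $\sigma=1$ the incoherent state is hyperbolic, with two unstable eigenvalues. Its local stable manifold is a $C^1$ manifold of codimension two [17].

The derivative of the time-one map has dense range. To see this, prescribe any $C^2$ perturbation $\delta a$ on $[0,1]$. The linearized rate equation determines $\delta v$, and the linearized voltage equation then determines the history $\delta a(t-1)$. Matching this history to $\delta a(0)$ is a condition on $\delta\ddot a(1)$. Prescribing $\delta v(1)$ is a condition on $\delta\dot a(1)$. Both can be met by a change of $\delta a$ that is arbitrarily small in the uniform norm.

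All iterates of the time-one map are therefore transversal to the local stable manifold. The initial conditions attracted to incoherence lie in a countable union of submanifolds of codimension two. By Baire's theorem, the basin of full synchrony is dense.

### F. Optimality of the half period

The required periodic states arise on the first Hopf line of [9,10]. We include a short existence proof. Fix $\bar\eta\in(\pi^2/4,11\pi^2/8)$ and use $a_*$ as parameter, with $ga_*=\bar\eta-a_*^2$. The function $u=\log(a/a_*)$ obeys

$$\ddot u-\tfrac12\dot u^2+2a_*^2(e^{2u}-1)+2(\bar\eta-a_*^2)(e^{u(t-1)}-1)=0 .$$

The left side maps even $C^2$ functions of period $2$ to even continuous functions of period $2$. Its linearization multiplies $\cos j\pi t$ by $6a_*^2-2\bar\eta-j^2\pi^2$ for odd $j$, and by $2a_*^2+2\bar\eta-j^2\pi^2$ for even $j$.

At $a_*^2=(\pi^2+2\bar\eta)/6$ only the factor with $j=1$ vanishes, and its derivative in $a_*$ is nonzero. At this value $g>0$, because $\bar\eta>\pi^2/4$. Bifurcation from a simple eigenvalue [18] gives nonconstant periodic states with $J<0$. This completes the proof of Theorem 1.

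## V. POPULATIONS OF HETEROGENEOUS NEURONS

We now allow any $\Delta\ge0$ and any real $\bar\eta$. The relevant quantity is the number of spikes per neuron that have been emitted but not yet received,

$$n(t)=\int_{t-1}^t r .$$

We call a state *sparse* if $n(t)\le1/2$ for all $t$.

**Theorem 2.** *Let $J<0$ and $\Delta\ge0$. Every sparse recurrent state of Eqs. (1) is either a fixed point or a periodic orbit that traces a simple closed curve in the $(r,v)$ plane. Every compact invariant set of sparse states has zero topological entropy.*

### A. Sign changes of a difference of solutions

Let $z$ be a sparse recurrent state, and let $\sigma>0$ not be a period of $z$. The difference $d=z(\cdot+\sigma)-z$ is analytic, recurrent and not identically zero. With $\xi=\operatorname{Im}d$, it solves

$$\dot d=(\gamma+i\alpha)\,d-g\,\xi(t-1),\qquad\gamma+i\alpha=z(t+\sigma)+z(t).\tag{12}$$

The heterogeneity has dropped out. We have $\alpha>0$, and sparseness gives $\int_{t-1}^t\alpha\le\pi$. Since $\dot\xi=\gamma\xi+\alpha\operatorname{Re}d$, the function $\xi$ is not identically zero, and its zeros are isolated.

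**Lemma 4.** *The function $d$ never vanishes.*

*Proof.* Call a time $t$ regular if $\xi(t)\xi(t-1)\ne0$. For regular $t$, let $S(t)$ be the number of sign changes of $\xi$ in $(t-1,t)$. It is even exactly when $\xi(t)\xi(t-1)>0$. It is nonincreasing between zeros of $\xi$, and increases by at most one across a zero.

*Between consecutive zeros $s<s'$ of $\xi$, the count $S$ takes an even value.* If $s'-s>1$, it takes the value $0$. Suppose then that $s'-s\le1$ and that $S$ is always odd. The angle $\theta=\arg d$ satisfies

$$\dot\theta=\alpha+g\,\frac{\xi(t)\xi(t-1)}{|d|^2}<\alpha$$

at all regular times, so it increases by less than $\pi$ over $(s,s')$. However, $\cot\theta=(\dot\xi/\xi-\gamma)/\alpha$ runs from $+\infty$ to $-\infty$, so the increase is exactly $\pi$. This proves the statement.

As a consequence, if $m$ is odd and $S\le m$ just after a zero, then $S\le m-1$ just before the next zero. By induction, $S\le m$ at all later regular times.

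Now suppose that $d(s)=0$. Then $\xi$ has a zero of order $j\ge2$ at $s$, and Eq. (12) gives

$$g\,\xi(t-1)=-\ddot\xi(t)/\alpha(t)+O(|t-s|^{j-1}).$$

So $\xi(t)\xi(t-1)<0$ on both sides of $s$, and $\xi$ changes sign at $s$ if and only if it does so at $s-1$. The count $S$ thus has the same odd value $m$ on both sides of $s$, and $S\le m$ from then on.

Since $m\ge1$, there is a zero preceding $s$. Between that zero and $s$ the count is nonincreasing and takes an even value. Hence $S(t_0)\ge m+1$ at some $t_0<s$. Sign changes persist under small uniform perturbations, so recurrence gives $S\ge m+1$ at arbitrarily late times. This is a contradiction. ∎

### B. Absence of collective quasiperiodicity and chaos

Lemma 4 says that $z(t_1)=z(t_2)$ with $t_1<t_2$ only if $t_2-t_1$ is a period. A nonconstant periodic state therefore traces a simple closed curve. A nonperiodic state would trace an injective plane curve, and we now exclude this case.

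Choose $t_0$ with $\dot a(t_0)\ne0$. This is possible because a constant $a$ forces a constant $v$. Let $\Sigma$ be a short closed segment of the line $a=a(t_0)$, centered at $z(t_0)$. The velocity $\dot a=\Delta+2av$ depends only on the position in the plane. So every crossing of $\Sigma$ is transversal, and all crossings are in the same direction.

The Jordan curve argument of the classical Poincaré–Bendixson theorem uses only this fact and injectivity. It shows that successive crossings move strictly monotonically along $\Sigma$. They cannot then return arbitrarily close to $z(t_0)$, which contradicts recurrence.

Finally, consider the time shift on a compact invariant set of sparse states. By the Poincaré recurrence theorem, each ergodic invariant measure is carried by a fixed point or a periodic orbit, and so has zero entropy. The variational principle completes the proof of Theorem 2.

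### C. Sparse states with and without heterogeneity

Sparse rhythms do exist. Choose $0<a_*<-v_*$ with $a_*^2+v_*^2=\pi^2/16$, and set $\Delta=-2a_*v_*$ and $\bar\eta=a_*^2-v_*^2+ga_*$. Write Eq. (3) as $p(\lambda)e^\lambda=-2ga_*$.

At $ga_*=-\pi v_*$ this equation has the roots $\pm i\pi/2$. It has no other imaginary roots, because $|p(i\Omega)|$ increases strictly with $|\Omega|$. The two roots are simple and cross the axis transversally as $g$ varies, because $\operatorname{Re}(p'/p)>0$ there. The Hopf theorem [17] gives periodic states with $n$ close to $a_*/\pi$, which can be arbitrarily small.

For identical neurons, sparse states are subject to a further restriction.

**Theorem 3.** *Let $J<0$ and $\Delta=0$. Every sparse recurrent state of Eqs. (1) is linearly unstable. In contrast, for every $r_*\in(1/2,1)$ there are $\bar\eta>0$ and $J<0$ for which the incoherent state has rate $r_*$ and is linearly stable.*

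*Proof.* By Theorem 2 the state is constant or periodic. Writing a perturbation as $\delta z=a\zeta$, we obtain

$$\dot\zeta=2ia\zeta-q\operatorname{Im}\zeta(t-1),\qquad q=W/a>0.$$

Let $\zeta_1$ and $\zeta_2$ be the solutions that vanish for $t<0$ and start from $\zeta_1(0)=1$ and $\zeta_2(0)=i$. From $t=1$ on, their histories are continuous. With $\xi_j=\operatorname{Im}\zeta_j$, define

$$P=\operatorname{Im}(\bar\zeta_1\zeta_2),\qquad U(t,s)=\xi_1(t)\xi_2(s)-\xi_2(t)\xi_1(s).$$

Then $P(0)=1$ and $\dot P=q\,U(t,t-1)$.

The solution $\xi_2(s)\zeta_1-\xi_1(s)\zeta_2$ takes the real value $P(s)$ at time $s$. Variation of constants gives, for $0\le s\le t\le s+1$,

$$U(t,s)=K(t,s)P(s)+\int_s^tK(t,x)\,q(x)\,U(s,x-1)\,dx,\tag{13}$$

where $K(t,s)=\sin\big(2\int_s^ta\big)$. Sparseness makes $K$ nonnegative for $0\le t-s\le1$, and positive for $0<t-s<1$.

Let $\beta(s)$ be the maximum of the negative part of $U(t,s)$ over $t\in[s,s+1]$. It vanishes for $s<0$. Equation (13) and the equation for $P$ give $\beta(s)\le C\int_0^s\beta$, so $\beta\equiv0$ by Gronwall's inequality. Thus $U(t,s)\ge0$ for $0\le t-s\le1$, and $P$ is nondecreasing.

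Inserting the first term of Eq. (13) into the second gives, for $t\ge2$,

$$U(t,t-1)\ge\int_{t-1}^tK(t,x)\,q(x)\,K(t-1,x-1)\,P(x-1)\,dx\ge c\,P(t-2).$$

Hence $\dot P\ge c\,P(t-2)$, and $P$ grows exponentially. Since $P\le|\zeta_1||\zeta_2|$, the state is linearly unstable.

For the last assertion, fix $a_*=\pi r_*$, set $\bar\eta=a_*^2+ga_*$, and let $g$ be small. Any root of Eq. (3) with $\operatorname{Re}\lambda\ge0$ must lie near $\pm2ia_*$. The two roots there have real part $\frac g2\sin2a_*+O(g^2)$, which is negative. ∎

## VI. CONCLUSIONS AND DISCUSSION

We have obtained two limits on the collective states found in [9,10]. In the original units, identical inhibitory neurons with $\bar\eta>0$ can be partially synchronized in the FRE only if

$$D>\frac{\pi\tau}{2\sqrt{\bar\eta}} .$$

This threshold is familiar from the weak coupling limit, where it follows from the Kuramoto model with delay [3,9]. Theorem 1 shows that no strength of inhibition and no initial condition can lower it.

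For any Lorentzian heterogeneity, a quasiperiodic or chaotic mean field requires

$$\sup_t\int_{t-D}^t r>\frac12 .$$

This bound sharpens the comparison with traditional firing rate models made in [10]. The model $\dot r=-r+\Phi(\bar\eta+Jr(t-D))$, with $\Phi'>0$, has monotone feedback and can never be quasiperiodic or chaotic [13]. The exact FRE share this restriction whenever firing is sparse. The bound also limits the analogy with sparse synchronization. M-QPS and collective chaos are never sparse in our sense, and neither is stable QPS of identical neurons.

Several questions remain open. The half period is optimal for the *existence* of partial synchrony, but the bifurcation just beyond it is subcritical. Stable QPS branches from incoherence once $\sqrt{\bar\eta}\,D/\tau$ exceeds about $2.25$ [9], and we have not determined the least delay that allows a stable partially synchronous state. We also do not know whether the constant $1/2$ in Theorem 2 is optimal. In [10], M-QPS is found numerically near the crossing of the first two Hopf lines, where $r_*D=\sqrt{5/8}\approx0.79$. Finally, our proofs do not cover excitatory coupling, or the non-Lorentzian voltage distributions that identical neurons can maintain [19].
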